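\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}

\title{A maximum principle proof of feedback exact controllability to equilibria for a diffusion equation with controller in coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that a Heaviside feedback in the diffusion coefficient steers a bounded state $y_0$ to a target $y_1$ in finite time, if $y_0\ge y_1\ge\alpha>0$ and the absorption term vanishes at $y_1$. The proof is an induction on the time steps, with a barrier for the Green potential of $(y-y_1)^+$. The result is a corrected form of a theorem of Hrinca, whose hypotheses as printed cannot be met. Once they are made consistent, his conclusion can fail without the condition on the absorption and, in dimension $d\ge2$, without a change in the control time.
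\end{abstract}

\section{Introduction}\label{s1}

Let $\Omega\subset\mathbb R^d$, $d\ge1$, be open and bounded. We study the controlled equation
\begin{equation}\label{e1.1}
\begin{array}{ll}
\partial_ty-\Delta(uy)+f(x,y)=0&\text{in }(0,\infty)\times\Omega,\\[1mm]
y(0)=y_0&\text{in }\Omega,\\[1mm]
uy=0&\text{on }(0,\infty)\times\partial\Omega,
\end{array}
\end{equation}
where the absorption $f$ is nondecreasing in $y$. The controller $u$, bounded and nonnegative, should bring the state exactly to a target $y_1$. Following Barbu \cite{B13,B18}, Hrinca \cite{H} proposed the feedback
\begin{equation}\label{e1.2}
u\in aH(y-y_1),\qquad a>0,
\end{equation}
where $H(r)=0$ for $r<0$, $H(0)=[0,1]$, and $H(r)=1$ for $r>0$.

We show that, for bounded data with $y_0\ge y_1\ge\alpha>0$ and for $0\le f(x,r)\le\alpha_0r$, the closed loop system is well posed and its solution satisfies $y(t)\le y_1$ from the time
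\begin{equation}\label{e1.3}
\tau=\operatorname*{ess\,sup}_{\Omega}\frac{(-\Delta)^{-1}(y_0-y_1)}{a\,y_1}
\end{equation}
onwards. At any later time it equals $y_1$ if and only if $f(x,y_1(x))=0$ a.e.

This is Theorem 2.2 of \cite{H} with three amendments. We remove a hypothesis which makes that theorem vacuous, we add the condition $f(\cdot,y_1)=0$ for reaching the target, and for $d\ge2$ we correct the formula for the control time. Remark \ref{r2.3} shows that none of the amendments can be omitted. The time $\tau$ is smaller than the corrected control time.

Finite time extinction for $\partial_tz\in\Delta H(z)$ goes back to D\'iaz and D\'iaz \cite{DD}. Barbu \cite{B13} gave another proof in the context of self-organized criticality, and Gess \cite{G} treated the equation with noise. The argument of \cite{H} takes the solvability of a time step for $f=0$ from \cite{B18}, and adds $f$ by Yosida approximation and compactness. It then combines an energy inequality, an $L^\infty$ bound on the solution and the Sobolev inequality into a differential inequality.

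Here one convex minimization solves a time step, with $f$ included. One application of the maximum principle per step then shows that $(y-y_1)^+$ vanishes by time $\tau$ already in the discrete scheme, whatever the step size. No energy estimate or $L^\infty$ bound on the solution is needed. The Sobolev inequality serves only to compare $\tau$ with the constants of \cite{H}.

The tools are classical. As in \cite{H}, convergence of the scheme comes from the Crandall--Liggett theorem \cite{CL}. The $L^1$ estimate in Lemma \ref{l3.1} follows Brezis and Strauss \cite{BS}, and the truncation in Lemma \ref{l3.3} is in the manner of Stampacchia \cite{S}. Passing to the equation for the potential (the dual equation) is a standard device in nonlinear diffusion; see \cite{BV}. We recall it being used for extinction already in \cite{DD}, whose text we have not been able to consult. Our contribution is the barrier argument of Lemma \ref{l3.2}, which allows a measurable threshold and an absorption term.

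\bigskip\noindent{\bf Notation.}
We write $|\cdot|_p$ for the norm of $L^p=L^p(\Omega)$ and $L^p_+$ for its nonnegative cone. Relations between functions hold a.e., $r^+=\max\{r,0\}$, $\sign0=0$, and $[r]$ is the integer part of $r$. Let
$$\mathcal D=\{w\in H^1_0(\Omega);\ \Delta w\in L^2\},\qquad G=(-\Delta)^{-1}:L^2\to\mathcal D.$$
The operator $G$ is symmetric and order preserving. Every $w\in\mathcal D$ satisfies
\begin{equation}\label{e1.4}
\Delta w=0\ \text{ a.e. on }\{w=0\},\qquad \int_\Omega\Delta w\,\sign w\,dx\le0.
\end{equation}
The first fact holds because $w\in H^2_{\rm loc}(\Omega)$ and the gradient of a Sobolev function vanishes a.e.\ on its zero set \cite[Theorem 8.8 and Lemma 7.7]{GT}. For the second, test with $\max\{-1,\min\{nw,1\}\}$ and let $n\to\infty$.

A multivalued operator $A$ in a Banach space is \emph{accretive} if $(I+hA)^{-1}$ is single-valued and nonexpansive on the range $R(I+hA)$ for every $h>0$. We use the Crandall--Liggett theorem (\cite{CL}, \cite[Chapter 4]{B10}) in the following form. \emph{Let $A$ be accretive, let $\overline{D(A)}\subset R(I+hA)$ for all $h>0$, and let $y_0\in\overline{D(A)}$. Then $(I+hA)^{-[t/h]-1}y_0$ converges as $h\to0$, uniformly for bounded $t\ge0$, to a continuous function $y$ with $y(0)=y_0$.}

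\section{The main result}\label{s2}

Our hypothesis on the data is
\begin{equation}\label{e2.1}
y_0,y_1\in L^\infty,\qquad y_0\ge y_1\ge\alpha
\end{equation}
for a constant $\alpha>0$. The function $f(x,r)$ is measurable in $x$, continuous and nondecreasing in $r$, and
\begin{equation}\label{e2.2}
0\le f(x,r)\le\alpha_0r\qquad\text{for }r\ge0.
\end{equation}
Under the feedback \eqref{e1.2}, the product $v=uy$ belongs to $\beta(x,y)$, where $\beta(x,\cdot)$ is the monotone graph
$$
\beta(x,r)=arH(r-y_1(x))=
\begin{cases}
\{0\},&0\le r<y_1(x),\\
[0,ay_1(x)],&r=y_1(x),\\
\{ar\},&r>y_1(x).
\end{cases}
$$
We use the notion of solution of \cite{H}, with the boundary condition on $v$ written out.

\begin{definition}\label{d2.1}
A function $y\in C([0,\infty);L^1)$ is a \emph{mild solution} of \eqref{e1.1}--\eqref{e1.2} if it is the limit in $L^1$ as $h\to0$, uniformly for bounded $t$, of the step functions $y_h(t)=y^{[t/h]+1}$. Here $y^0=y_0$, and $y^{k+1}\in L^2_+$, $v^{k+1}\in H^1_0(\Omega)$ satisfy
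\begin{equation}\label{e2.3}
y^{k+1}-h\Delta v^{k+1}+hf(x,y^{k+1})=y^k,\qquad v^{k+1}\in\beta(x,y^{k+1}).
\end{equation}
\end{definition}

Put $z_0=y_0-y_1$. Let $p^*=\frac{2d}{d-2}$ for $d>2$, any $p^*\in(2,\infty)$ for $d=2$, and $p^*=\infty$ for $d=1$, and set $\theta=2/p^*\in[0,1)$. For $z_0\not\equiv0$, the constants of \cite{H} are
\begin{gather*}
\gamma=\sup\{|w|_{p^*};\ w\in H^1_0(\Omega),\ |\nabla w|_2=1\},\qquad
\eta_0=\gamma^{-2}|z_0|_\infty^{-\theta}(\alpha a)^{2-\theta},\\
E=\int_\Omega\Big(a^2z_0^2+ay_1z_0+\int_0^{y_1(x)}f(x,s+y_1(x))\,ds\Big)dx.
\end{gather*}

\begin{theorem}\label{t2.2}
Assume \eqref{e2.1}--\eqref{e2.2}. Then \eqref{e1.1}--\eqref{e1.2} has a unique mild solution $y$. If $z_0\not\equiv0$, the time $\tau$ of \eqref{e1.3} satisfies
\begin{equation}\label{e2.4}
0<\tau<T:=\frac{E^{1-\theta}}{(1-\theta)\,\eta_0},
\end{equation}
and
\begin{equation}\label{e2.5}
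y(t)+(t-\tau)f(x,y(t))\le y_1\qquad\text{for all }t\ge\tau.
\end{equation}
If moreover
\begin{equation}\label{e2.6}
f(x,y_1(x))=0\quad\text{a.e. in }\Omega,
\end{equation}
then $y(t)=y_1$ for all $t\ge\tau$, and in particular $y(T)=y_1$. If instead \eqref{e2.6} fails, then $y(t)\ne y_1$ for all $t>\tau$.
\end{theorem}

If $z_0\equiv0$, the target is attained at time $0$. Condition \eqref{e2.6} holds for $f\equiv0$ and for every absorption which acts only above the target.

\begin{remark}\label{r2.3}
Theorem 2.2 of \cite{H} also assumes $y_0,y_1\in H^1_0(\Omega)$, does not assume \eqref{e2.6}, and asserts that $y(T_0)=y_1$ for $T_0=E/\eta_0$.

(a) No $y_1\in H^1_0(\Omega)$ satisfies $y_1\ge\alpha>0$. Otherwise the constant $\alpha=\min\{y_1,\alpha\}$ would lie in $H^1_0(\Omega)$, contrary to Poincar\'e's inequality. So the printed statement is true but empty, and we have dropped the $H^1_0$ requirement. Remark \ref{r3.4} treats the other natural repair, which keeps it and weakens the lower bound.

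(b) We have $T_0\ge T$ exactly when $(1-\theta)E^\theta\ge1$. This is always so for $d=1$, where $T_0=T$, and it is so for large $a$ in any dimension. In these cases Theorem \ref{t2.2} shows that $y(T_0)=y_1$ \emph{if and only if} \eqref{e2.6} holds. For instance, the assertion fails for $f(x,r)=r$. In \cite{H}, condition \eqref{e2.6} is tacitly used in formula (3.6), the invariance of the cone $\{y\ge y_1\}$.

(c) For $d\ge2$ the time $T_0$ can be too short even if $f\equiv0$. In that case the iterates $y^k$ depend on $a$ and $h$ only through $ah$. Hence $y(t)=Y(at)$, where $Y$ is the solution for $a=1$. As $a\to0$ we have $aT_0=O(a^\theta)\to0$, so that $y(T_0)\to y_0\ne y_1$. Our $T$ is the time which results from integrating the final inequality of \cite{H}, namely $\psi'+\eta_0\psi^\theta\le0$, from the initial value $E$.
\end{remark}

\section{The proof of Theorem \ref{t2.2}}\label{s3}

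Define an operator $A$ in $L^1$ by
$$Ay=\{-\Delta v+f(x,y);\ v\in\mathcal D,\ v\in\beta(x,y)\},\qquad y\in L^2_+.$$
Then \eqref{e2.3} reads $y^{k+1}+hAy^{k+1}\ni y^k$.

\begin{lemma}\label{l3.1}
The operator $A$ is accretive in $L^1$, $L^2_+\subset R(I+hA)$ for all $h>0$, and $y_0\in\overline{D(A)}$.
\end{lemma}

\begin{proof}
Let $F(x,r)=r+hf(x,r)$. In the variable $r$, this is a continuous increasing bijection of $[0,\infty)$.

\emph{Accretivity.} Let $F(x,y)-h\Delta v=g$ and $F(x,\hat y)-h\Delta\hat v=\hat g$, with $(y,v)$ and $(\hat y,\hat v)$ as in the definition of $A$. Put $\sigma=\sign(v-\hat v)$ where $v\ne\hat v$, and $\sigma=\sign(y-\hat y)$ elsewhere. Since $\beta$ and $f$ are monotone, $\sigma\,(F(x,y)-F(x,\hat y))\ge|y-\hat y|$. By \eqref{e1.4}, $\int_\Omega\sigma\Delta(v-\hat v)\,dx\le0$. Multiplying the difference of the two equations by $\sigma$ and integrating, we obtain $|y-\hat y|_1\le|g-\hat g|_1$.

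\emph{Range.} Let $g\in L^2_+$ and $b(x,s)=F(x,\max\{y_1(x),s/a\})$. The function $b$ is nonnegative, and it is continuous, nondecreasing and of linear growth in $s$. Therefore
$$J(v)=\int_\Omega\Big(\frac h2|\nabla v|^2+\int_0^{v^+}b(x,s)\,ds-gv\Big)dx$$
is convex, continuous and coercive on $H^1_0(\Omega)$. As $J(v^+)\le J(v)$, it has a minimizer $v\ge0$. The one-sided derivatives of $J$ at $v$ in the directions $\pm\varphi$, with $0\le\varphi\in C_c^\infty(\Omega)$, are nonnegative. This says that
$$\mathbf 1_{\{v>0\}}\,b(x,v)\le g+h\Delta v\le b(x,v)$$
in the sense of distributions. So $g+h\Delta v\in L^2_+$, and we may write it as $F(x,y)$ with $y\in L^2_+$. Where $v>0$ we get $y=\max\{y_1,v/a\}$, and where $v=0$ we get $y\le y_1$. In both cases $v\in\beta(x,y)$, so $g\in y+hAy$.

\emph{Initial datum.} If $0\le\varphi\in C_c^\infty(\Omega)$, then $a\varphi\in\beta(x,\max\{y_1,\varphi\})$, so $\max\{y_1,\varphi\}\in D(A)$. As $\varphi\to y_0$ in $L^1$, these functions tend to $\max\{y_1,y_0\}=y_0$.
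\end{proof}

By Lemma \ref{l3.1}, the iterates $y^k$ exist and are unique. The closure $\bar A$ of $A$ in $L^1\times L^1$ is accretive. The range $R(I+h\bar A)$ is closed and contains $L^2_+$, so it contains $L^1_+\supset\overline{D(\bar A)}$. The Crandall--Liggett theorem, applied to $\bar A$, shows that the step functions $y_h$ converge. Thus there is exactly one mild solution.

The next lemma is the heart of the proof. To see where the barrier comes from, note that for $f=0$ the straight path $y_1+(1-t/\tau)z_0$ solves \eqref{e1.1} on $[0,\tau]$ with $uy=Gz_0/\tau$. By \eqref{e1.3} this is at most $ay_1$, whereas the feedback supplies $uy\ge ay_1$ wherever $y>y_1$.

\begin{lemma}\label{l3.2}
Let $\tau>0$ satisfy $Gz_0\le a\tau y_1$. Then $y^k\le y_1$ and $v^{k+1}=0$ whenever $kh\ge\tau$.
\end{lemma}

\begin{proof}
Put $z^k=(y^k-y_1)^+$ and $P^k=Gz^k\ge0$. We have
$$z^{k+1}-h\Delta v^{k+1}\le z^k.$$
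Indeed, where $y^{k+1}\ge y_1$ this follows from \eqref{e2.3} and $f\ge0$. Elsewhere $z^{k+1}=v^{k+1}=0$, and the left side vanishes by \eqref{e1.4}. Applying $G$ gives
\begin{equation}\label{e3.1}
P^{k+1}+hv^{k+1}\le P^k.
\end{equation}
We prove by induction that
\begin{equation}\label{e3.2}
P^k\le\lambda_kP^0,\qquad\lambda_k=(1-kh/\tau)^+.
\end{equation}
This is clear for $k=0$. Assume it for $k$, and let $w=(P^{k+1}-\lambda_{k+1}P^0)^+\in H^1_0(\Omega)$. On the set $\{w>0\}$, \eqref{e3.1} yields
$$hv^{k+1}\le P^k-P^{k+1}<(\lambda_k-\lambda_{k+1})P^0\le\frac h\tau P^0\le hay_1.$$
But $v^{k+1}<ay_1$ forces $y^{k+1}\le y_1$, so $z^{k+1}=0$ on this set. Consequently
$$\int_\Omega|\nabla w|^2dx=\int_\Omega(z^{k+1}-\lambda_{k+1}z_0)\,w\,dx\le0.$$
Hence $w=0$, which proves \eqref{e3.2}.

If $kh\ge\tau$, then $P^k=0$. So $z^k=0$, and $v^{k+1}=0$ by \eqref{e3.1}.
\end{proof}

If $\Omega$ lies in a ball of radius $R$, comparison with a paraboloid gives $Gz_0\le R^2|z_0|_\infty/(2d)$, so the time \eqref{e1.3} is finite. The following linear estimate is needed only for the explicit bound \eqref{e2.4}.

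\begin{lemma}\label{l3.3}
We have $|Gz_0|_\infty\le(1-\theta)^{-1}\gamma^2|z_0|_\infty^\theta|z_0|_1^{1-\theta}$ for $z_0\not\equiv0$.
\end{lemma}

\begin{proof}
Let $\rho\in L^2_+$ with $|\rho|_1=1$, and put $\phi=G\rho\ge0$. By the symmetry of $G$, it suffices to bound $\int_\Omega z_0\phi\,dx$. For $s>0$, test $-\Delta\phi=\rho$ with $\phi_s=\min\{\phi,s\}$. This gives $|\nabla\phi_s|_2^2\le s$, and so $|\phi_s|_{p^*}\le\gamma\sqrt s$.

If $d=1$, taking $s>\gamma^2$ shows that $\phi\le\gamma^2$, and we are done. If $d\ge2$, the set $\{\phi>s\}$ has measure at most $(\gamma^2/s)^{1/\theta}$. With $s_0=\gamma^2(|z_0|_\infty/|z_0|_1)^\theta$ we get
\begin{align*}
\int_\Omega z_0\phi\,dx&=\int_0^\infty\!\!\int_{\{\phi>s\}}z_0\,dx\,ds\\
&\le s_0|z_0|_1+|z_0|_\infty\int_{s_0}^\infty\Big(\frac{\gamma^2}s\Big)^{1/\theta}ds
=\frac{s_0|z_0|_1}{1-\theta}.\qedhere
\end{align*}
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{t2.2}]
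Let $z_0\not\equiv0$. Then $\tau>0$ and $E>a\alpha|z_0|_1$. By Lemma \ref{l3.3},
$$\tau\le\frac{|Gz_0|_\infty}{a\alpha}\le\frac{(a\alpha|z_0|_1)^{1-\theta}}{(1-\theta)\,\eta_0}<T,$$
which is \eqref{e2.4}.

Let $t\ge\tau$, $m=[\tau/h]+1$ and $n=[t/h]+1$. By Lemma \ref{l3.2}, $y^m\le y_1$ and $y^{k+1}+hf(x,y^{k+1})=y^k$ for $k\ge m$. In particular $y^k$ is nonincreasing for $k\ge m$. Summing over $m\le k<n$ and using the monotonicity of $f$, we find
$$y^n+(n-m)h\,f(x,y^n)\le y_1.$$
Let $h\to0$ along a sequence for which $y^n=y_h(t)\to y(t)$ a.e. This gives \eqref{e2.5}. If $y(t)=y_1$ for some $t>\tau$, then \eqref{e2.5} implies \eqref{e2.6}.

Conversely, assume \eqref{e2.6}, and suppose that $y^k\ge y_1$. On the set $\{y^{k+1}<y_1\}$ we have $f(x,y^{k+1})=0$ and, by \eqref{e1.4}, $\Delta v^{k+1}=0$. So \eqref{e2.3} gives $y^{k+1}=y^k\ge y_1$ a.e.\ on this set, which is therefore null. By induction $y^k\ge y_1$ for all $k$, and hence $y(t)\ge y_1$. Together with \eqref{e2.5}, this proves that $y(t)=y_1$ for all $t\ge\tau$.
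\end{proof}

\begin{remark}\label{r3.4}
The bound $y_1\ge\alpha$ was used only to estimate $\tau$. Apart from \eqref{e2.4}, Theorem \ref{t2.2} therefore holds, with the same proof, for bounded data $y_0\ge y_1\ge0$ and any $\tau>0$ such that $Gz_0\le a\tau y_1$. This admits targets in $H^1_0(\Omega)$. For example, if $y_1\ge\alpha\,G1$, one may take $\tau=|z_0|_\infty/(a\alpha)$.
\end{remark}

\end{document}
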